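# Sharp Error Analysis of the Graph Laplacian Regularized Estimator without Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the graph Laplacian regularized estimator of a latent matrix $\Theta$ in the model $Y=\Theta X+\Omega$. Yang, Dong and Toni (2019) stated an upper bound on its error for complete data and a strongly convex loss. We allow every vertex its own random coefficients, so that entries may be missing and most vertices may carry no data. On an arbitrary connected weighted graph, and for every $\Theta$, we determine the mean squared error up to a factor $1+O(\varepsilon)$ outside an exceptional event. Here $\varepsilon$ is a bound on the leverage of one observation, and the constant depends only on the conditioning of the mean Gram matrices. The order $\varepsilon$ cannot be improved. On paths and tori the result needs none of the logarithmic oversampling required by matrix concentration. It also yields a rate that holds on every connected unweighted graph and is minimax optimal on the path. For independent random measurements, this answers a question of Tyagi (2025). The main tool is a dimension-free decay estimate for time-ordered products of random matrices in which factors may recur arbitrarily.

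## 1 Introduction

We consider the estimation of a matrix $\Theta^*\in\mathbb R^{m\times k}$ whose rows are attached to the vertices of a known graph with Laplacian $L$. In collaborative filtering, the rows are user preferences, the graph is a social network, and $Y=\Theta^*X+\Omega$ holds the ratings of $n$ items with features $X$. A standard estimator $\hat\Theta$ penalizes least squares by $\alpha\operatorname{tr}(\Theta^TL\Theta)$.

Theorem 1 of Yang, Dong and Toni (2019) concerns a loss that is $\kappa$-strongly convex and an error of rank at most $r$. It states that, for $\alpha$ above a threshold and with high probability,
$$\|\hat\Theta-\Theta^*\|_F\le\frac{\alpha(\sqrt r+2\|L\Theta^*\|_F)}{\kappa+\alpha\lambda_2},\tag{1}$$
where $\lambda_2$ is the second smallest eigenvalue of $L$. The bound is one-sided and uses a single eigenvalue, and its noise term needs a correction (Section 4.3). Moreover, strong convexity requires every row of $\Theta^*$ to be identifiable from its own data. It fails as soon as one user rates fewer than $k$ items, which is when the graph is most needed.

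This paper removes that requirement and replaces (1) by a two-sided estimate. Our contributions are as follows:

- We compute the risk for each $\Theta^*$, with leading constant one, assuming strong convexity only in expectation (Theorem 1).
- We show that the relative error of this formula has the optimal order (Theorem 2).
- We deduce a rate that is free of logarithms and of $\lambda_2$, holds on all connected unweighted graphs, and is minimax optimal on the path (Theorem 3).

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 contain the results and the main proof. Section 6 gives examples and Section 7 concludes. The remaining proofs are in the appendices.

**Notations:** $|\cdot|$ is the Euclidean norm on $\mathbb R^k$. We identify an $m\times k$ matrix with the vector in $\mathbb R^m\otimes\mathbb R^k$ formed by its rows, and write $\|\cdot\|$ for its Frobenius norm. On this space $L$ acts as $L\otimes I_k$. The operator norm is $\|\cdot\|_{\rm op}$, the semidefinite order is $\preceq$, and a scalar may stand for a multiple of the identity. The letters $c,C$ denote positive absolute constants that may change between occurrences.

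## 2 Related work

With complete data the estimator is diagonal in a fixed basis, and its risk is a classical ridge computation. Sadhanala, Wang and Tibshirani (2016) obtain minimax rates for Laplacian smoothing on grids. Kirichenko and van Zanten (2018) prove lower bounds under a growth condition on the spectrum. Green, Balakrishnan and Tibshirani (2021) treat neighborhood graphs. For scalar labels on random geometric graphs, Calder, Slepčev and Thorpe (2020) analyze low labeling rates by random walks.

The closest work is Tyagi (2025), who studies the same estimator with rank-deficient measurements at each vertex. Suppose each vertex reveals one random coordinate with probability $p$. His bounds give consistency on complete and star graphs for $p\gg m^{-1/2}$ and sufficiently smooth signals. On the path his bias bound is of order at least $m^2\operatorname{tr}(\Theta^{*T}L\Theta^*)$, and he leaves a meaningful bound for that graph open (his Remarks 1 and 2). His general theorem allows arbitrary deterministic measurements, whereas our treatment of rank deficiency uses independence.

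For ridge regression with i.i.d. random design, Hsu, Kakade and Zhang (2014, Theorem 2) bound the error by its fixed-design counterpart plus corrections; see also Caponnetto and De Vito (2007). They require the maximal leverage *times the logarithm of the effective dimension* to be small. On a long path with fixed sampling rate and fixed $\alpha$, the analogous condition fails. Mourtada and Rosasco (2022) avoid logarithms, but, as they point out, their bias bound is not sharp. The analogue of their inflation factor involves $\max_v L^\dagger_{vv}/\alpha$, which is of order $m/\alpha$ on the path. Pathak, Wainwright and Xiao (2024) give a variational formula for minimax risks over ellipsoids under random designs. It does not describe the risk of the Laplacian estimator.

Our proof uses several classical ideas. These are the Feynman–Kac formula, the link between survival among random traps and the range of a walk (Donsker and Varadhan, 1979), and the decomposition of Hoeffding (1948). We also differentiate a time-dependent norm, as in the theory of hypercontractivity (Gross, 1975). Existing bounds for random matrix products, such as those of Strohmer and Vershynin (2009) and Huang et al. (2022), use fresh randomness in each factor. A random walk revisits vertices, and Lemma 1 is the new ingredient that handles this.

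## 3 Graph Laplacian regularized estimator

### 3.1 Graph Laplacian and graph signal

Let the graph be connected and undirected, with $m\ge2$ vertices and weights $W_{uv}\ge0$. Its Laplacian satisfies $f^TLf=\sum_{u<v}W_{uv}(f_u-f_v)^2$. It has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_m$ and orthonormal eigenvectors $\varphi_1,\dots,\varphi_m$.

### 3.2 The estimation problem

Write $\theta_v$ for row $v$ of $\Theta$. For $v\le m$ and $j\le n$ we observe a coefficient vector $x_{vj}\in\mathbb R^k$ and
$$Y_{vj}=\langle\theta_v^*,x_{vj}\rangle+\Omega_{vj}.$$
The $x_{vj}$ are independent and may have different laws. The $\Omega_{vj}$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of them. For $\alpha>0$, the estimator is
$$\hat\Theta\in\arg\min_\Theta\ \frac1{2n}\sum_{v,j}\big(Y_{vj}-\langle\theta_v,x_{vj}\rangle\big)^2+\alpha\operatorname{tr}(\Theta^TL\Theta).\tag{2}$$
Three cases will recur.

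- *Complete data:* $x_{vj}$ is column $j$ of a fixed matrix $X$. This is the model of (1). A random $X$ is covered by conditioning on it.
- *Missing entries:* $x_{vj}$ is column $j$ of $X$ with probability $p$, and is zero otherwise.
- *Coordinate sampling* (Tyagi, 2025): $n=1$, and $x_{v1}$ is a uniformly chosen standard basis vector with probability $p$, and is zero otherwise.

## 4 Estimation error analysis

### 4.1 Key notations

Index the observations by $i=(v,j)$, and let $I_v$ be the set of indices at vertex $v$. Put
$$A_i=\frac{x_ix_i^T}{2n},\qquad\Sigma_i=\mathbb EA_i,\qquad Z_i=A_i-\Sigma_i.$$
Let $A_v,\Sigma_v,Z_v$ be the sums over $I_v$, and let $A,\Sigma,Z$ be the block diagonal matrices with these blocks. Define
$$H=\alpha L+A,\qquad G=(\alpha L+\Sigma)^{-1},\qquad\zeta=\frac1{2n}\sum_{v,j}\Omega_{vj}\,e_v\otimes x_{vj}.$$
When $H$ is invertible, the normal equations of (2) give
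$$\Delta:=\hat\Theta-\Theta^*=H^{-1}(\zeta-\alpha L\Theta^*).$$
We compare $\Delta$ with $\Delta_0=G(\zeta-\alpha L\Theta^*)$, whose mean square is explicit:
$$R_0:=\mathbb E\|\Delta_0\|^2=\alpha^2\|GL\Theta^*\|^2+\frac{\sigma^2}{2n}\operatorname{tr}(G\Sigma G).\tag{3}$$

### 4.2 Strong convexity in expectation

The strong convexity condition behind (1) is $A_v\succeq\kappa$ for all $v$. We impose it only on the means.

**Assumption 1.** *There are $\kappa,B>0$ and $\chi\ge1$ such that, for all $v$ and $i$,*
$$\kappa\preceq\Sigma_v\preceq\chi\kappa,\qquad\|Z_i\|_{\rm op}\le B\ \text{ a.s.},\qquad\mathbb EZ_i^2\preceq B\Sigma_i.$$

The last two conditions hold if $|x_i|^2\le2nB$ almost surely. With complete data they hold for every $B>0$. For coordinate sampling we take $\kappa=p/(2k)$, $\chi=1$ and $B=1/2$.

The graph enters through the function $g(s)=\max_v[(\alpha L+s)^{-1}]_{vv}$, where the matrix is $m\times m$. Define
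$$\varepsilon=Bg(\kappa),\qquad\eta=\chi^2\varepsilon,\qquad M=\inf\{y\ge1:Bg(\kappa/y^2)>y\},\qquad N=\#\{i:\alpha\lambda_i\le\kappa\}.$$
The function $sg(s)$ is nondecreasing and at least $1/m$, and $N\le2\kappa mg(\kappa)$. Hence, if $\varepsilon\le1/2$,
$$2\le1/\varepsilon\le M\le\kappa m/B,\qquad N\le\kappa m/B.\tag{4}$$

### 4.3 Main results

**Theorem 1.** *Suppose Assumption 1 holds and $\eta\le1/2$. Let*
$$\mathcal E=\{H\succeq\kappa/\lceil M^3\rceil\},\qquad\delta=200\,kNe^{-M/110}.$$
*Then $\mathbb P(\mathcal E^c)\le\delta$. For every $\Theta^*$ and every $\sigma\ge0$,*
$$\mathbb E\big[1_{\mathcal E}\|\Delta-\Delta_0\|^2\big]\le C\eta R_0,\tag{5}$$
$$\Big|\,\mathbb E\big[1_{\mathcal E}\|\hat\Theta-\Theta^*\|^2\big]-R_0\Big|\le C(\eta+\delta)R_0.\tag{6}$$

The proof is in Section 5.2. We interpret the theorem as follows.

(a) The estimate is two-sided and holds for each signal separately. For missing entries, $R_0$ is exactly the complete-data risk with noise variance $\sigma^2/p$ and parameter $\alpha/p$. Some exceptional event is unavoidable, because with positive probability nothing is observed.

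(b) Since $M\ge1/\varepsilon$, the usual matrix concentration condition $\varepsilon\log(2kN)\le c$ makes $\delta$ small on every graph. Often $M$ is far larger than $1/\varepsilon$. Suppose that
$$B\Big(g(s)-\frac1{ms}\Big)\le\frac12\sqrt{\kappa/s}\qquad\text{for }0<s\le\kappa.\tag{7}$$
Then $M\ge\kappa m/(2B)$, and (4) gives
$$\delta\le Ck\,e^{-c\kappa m/B}.\tag{8}$$
For coordinate sampling this is small once $pm\ge Ck\log(2k)$. That many observations are needed, in order of magnitude, just to see every coordinate once.

(c) If all nonzero weights are at least one, then (Appendix E)
$$g(s)\le\frac1{ms}+\frac1{\sqrt{\alpha s}}.\tag{9}$$
Put $b=\chi^2B/\kappa$. On every such graph, $m\ge4b$ and $\alpha\ge16\kappa b^2$ imply both $\eta\le1/2$ and (7). This threshold for $\alpha$ involves neither $m$ nor $\lambda_2$.

To compare with (1), we bound $R_0$ in the same form.

**Corollary 1.** *Under Assumption 1,*
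$$R_0\le\Big(\frac{\chi\alpha\|L\Theta^*\|}{\kappa+\alpha\lambda_2}\Big)^2+\frac{\sigma^2k}{2n}\sum_{i=1}^m\frac1{\kappa+\alpha\lambda_i}.$$
*With complete data, let $s_1,\dots,s_k\ge\kappa$ be the eigenvalues of $XX^T/(2n)$. For every $\alpha,t>0$, with probability at least $1-e^{-t}$,*
$$\|\hat\Theta-\Theta^*\|\le\frac{\alpha\|L\Theta^*\|}{\kappa+\alpha\lambda_2}+\Big(\frac{\sigma^2}{2n}\sum_{i,l}\frac{s_l}{(s_l+\alpha\lambda_i)^2}\Big)^{1/2}+\sigma\sqrt{\frac t{n\kappa}}.$$

The complete-data statement is the classical ridge calculation. We record it because (1) cannot hold as stated. Take the unweighted complete graph, $k=1$, $X=(1,\dots,1)$ and $\Theta^*=0$. The right side of (1) is at most $1/m$, while $\langle\varphi_1,\Delta\rangle\sim\mathcal N(0,\sigma^2/n)$ for every $\alpha$. So for fixed $n$ and $\sigma>0$, (1) fails with probability tending to one as $m\to\infty$.

The next result shows that the leverage term in (6) is really present.

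**Theorem 2.** *Consider coordinate sampling with $k=1$ and $\sigma=0$, on any connected graph with $\alpha\lambda_2\le\kappa$. Let $\Theta^*=\varphi_2$ and $\varepsilon_-=(1-p)B\min_v[(\alpha L+\kappa)^{-1}]_{vv}$. If $H$ is invertible on an event $\mathcal F$ with $\delta'=\mathbb P(\mathcal F^c)\le1/5$, then*
$$\mathbb E\big[1_{\mathcal F}\|\Delta\|^2\big]\ge\big(1-\sqrt{5\delta'}\big)^2\Big(1+\frac{\varepsilon_-}{2+\varepsilon_-}\Big)^2R_0.$$

On vertex-transitive graphs, $\varepsilon_-=(1-p)\varepsilon$.

Finally we optimize over $\alpha$. For $0<\beta\le2$ and $S>0$, let $\mathcal C=\{\Theta:\operatorname{tr}(\Theta^TL^\beta\Theta)\le S\}$. The case $\beta=1$ constrains the penalty, and $\beta=2$ constrains the quantity $\|L\Theta\|$ in (1). With $b=\chi^2B/\kappa$ and $\nu=\sigma^2k/(2n\kappa)$, define
$$R_*=\nu+S^{\frac1{2\beta+1}}(\nu m)^{\frac{2\beta}{2\beta+1}}+Sb^{2\beta}.$$

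**Theorem 3.** *Suppose Assumption 1 holds and $m\ge4b$.*

*(i) Let all nonzero weights be at least one. Take $\alpha=\kappa h^2$ with $h=\max\{4b,(\nu m/S)^{1/(2\beta+1)}\}$. Then (8) holds and*
$$\sup_{\Theta^*\in\mathcal C}\mathbb E\big[1_{\mathcal E}\|\hat\Theta-\Theta^*\|^2\big]\le C\chi^2R_*.$$

*(ii) For coordinate sampling on the unweighted path, with $k/p\ge2$ and $\sigma>0$, every estimator $\tilde\Theta$ satisfies*
$$\sup_{\Theta^*\in\mathcal C}\mathbb P\big(\|\tilde\Theta-\Theta^*\|^2\ge cR_*\big)\ge1/8.$$

Part (ii) uses standard testing arguments. It shows that, on the path, the restriction $\eta\le1/2$ costs nothing in the optimal rate.

## 5 Proofs

### 5.1 Conventions and lemmas

To handle the noise we must be able to freeze one coefficient vector. Let $\mathbb P'$ denote either $\mathbb P$, or the conditional law given $x_{i_0}$ for one index $i_0\in I_{v_0}$. Let $I'_v\subseteq I_v$ be the indices that are not frozen. Write $Z=Z'+Z^\circ$, where $Z'$ collects the unfrozen indices. Under $\mathbb P'$ the matrix $Z^\circ$ is deterministic. It is zero in the first case, and has the single block $Z_{i_0}$ in the second.

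Put $t_0=1/\kappa$ and $\ell_0=1/(20B)$. Consider a vertex-valued path $(\gamma_s)_{s\ge0}$ with finitely many jumps in bounded intervals. Its local times and truncated range are
$$\ell_v(t)=\int_0^t1\{\gamma_s=v\}\,ds,\qquad\Gamma(t)=\sum_v\min\{\ell_v(t),\ell_0\}.$$

**Lemma 1.** *Suppose Assumption 1 holds. Fix a path $\gamma$ and deterministic vectors $z_0\in\mathbb R^k$ and $r\in\mathbb R^{mk}$. Let*
$$\dot z(s)=-A_{\gamma_s}z(s)+1\{s<t_0\}\,Z'_{\gamma_s}r_{\gamma_s},\qquad z(0)=z_0.$$
*Then, for $t\ge t_0$,*
$$\mathbb E'|z(t)|^2\le8e^{-\kappa\Gamma(t)}\Big(|z_0|^2+30\chi^2\kappa B\sum_v\ell_v(t_0)^2|r_v|^2\Big).$$

Now let $\gamma$ be the continuous-time random walk with generator $-\alpha L$, independent of the data. Write $\mathsf E_u$ for expectation over the walk started at $u$.

**Lemma 2.** *If $\varepsilon\le1/2$, then for all $t\ge0$,*
$$q(t):=\max_u\mathsf E_ue^{-\kappa\Gamma(t)}\le\exp\Big(1-\tfrac1{110}\min\{(\kappa t)^{1/3},M\}\Big).$$

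For a random vector $f$ defined on $\mathcal E$, write $\|f\|_{\mathcal E}=(\mathbb E'[1_{\mathcal E}\|f\|^2])^{1/2}$.

**Lemma 3.** *Under the hypotheses of Theorem 1, $\mathbb P'(\mathcal E^c)\le\delta$. Moreover, every deterministic $r$ satisfies*
$$\|H^{-1}Z'r\|_{\mathcal E}\le C\sqrt\eta\,\|r\|.$$

Lemma 1 is proved in Section 5.3. Lemmas 2 and 3 are proved in Appendices A and B.

### 5.2 Proof of Theorem 1

The bound on $\mathbb P(\mathcal E^c)$ is part of Lemma 3.

*Step 1: reduction.* Put $w_i=e_v\otimes x_i$ for $i\in I_v$. For any bounded matrix $F$ that depends only on the coefficient vectors,
$$\mathbb E\|F(\zeta-\alpha L\Theta^*)\|^2=\mathbb E\|F\alpha L\Theta^*\|^2+\frac{\sigma^2}{4n^2}\sum_i\mathbb E\|Fw_i\|^2.\tag{10}$$
Consider either $\mathbb P'=\mathbb P$ and $w=\alpha L\Theta^*$, or $\mathbb P'=\mathbb P(\cdot\mid x_{i_0})$ and $w=w_{i_0}$. In both cases $r=Gw$ is deterministic under $\mathbb P'$. On $\mathcal E$, put $y=r-H^{-1}w=H^{-1}Zr$. We shall prove
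$$\|y\|_{\mathcal E}^2\le C\eta\|r\|^2,\qquad\big|\mathbb E'[1_{\mathcal E}\langle r,y\rangle]\big|\le C(\eta+\delta)\|r\|^2.\tag{11}$$
Expanding $\|r-y\|^2$ and using $\mathbb P'(\mathcal E^c)\le\delta$ then gives
$$\big|\|H^{-1}w\|_{\mathcal E}^2-\|r\|^2\big|\le C(\eta+\delta)\|r\|^2.$$
Now (5) and (6) follow by comparing (10) term by term for $F=G$, $F=1_{\mathcal E}(G-H^{-1})$ and $F=1_{\mathcal E}H^{-1}$.

*Step 2: the first bound in (11).* If nothing is frozen, this is Lemma 3. Otherwise put $\iota u=e_{v_0}\otimes u$ for $u\in\mathbb R^k$.

Let $G_\kappa=(\alpha L+\kappa)^{-1}$ on $\mathbb R^{mk}$, so that $G\preceq G_\kappa\preceq1/\kappa$. The identities $G=G_\kappa-G(\Sigma-\kappa)G_\kappa$ and $G_\kappa=G+G_\kappa(\Sigma-\kappa)G$ give
$$\chi^{-1}\|G_\kappa f\|\le\|Gf\|\le\chi\|G_\kappa f\|\qquad\text{for all }f.\tag{12}$$
We have $Z^\circ G\iota u=\iota u'$, where $u'=Z_{i_0}\iota^TG\iota u$ satisfies $|u'|\le Bg(\kappa)|u|=\varepsilon|u|$. Since $\|G_\kappa\iota u\|$ is a constant multiple of $|u|$, (12) gives $\|G\iota u'\|\le\eta\|G\iota u\|$.

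Let
$$K=\sup_{u\ne0}\frac{\|(G-H^{-1})\iota u\|_{\mathcal E}}{\|G\iota u\|},$$
which is finite by the definition of $\mathcal E$. From
$$(G-H^{-1})\iota u=H^{-1}Z'G\iota u+H^{-1}\iota u'$$
and Lemma 3 we get $K\le C\sqrt\eta+(1+K)\eta$. As $\eta\le1/2$, this yields $K\le C\sqrt\eta$, which is the required bound. We have also shown that
$$\|H^{-1}\iota u\|_{\mathcal E}\le C\|G\iota u\|\ \text{ for all }u,\qquad\|H^{-1}Z^\circ r\|_{\mathcal E}\le C\eta\|r\|.\tag{13}$$

*Step 3: the second bound in (11).* Since $H^{-1}=G-GZH^{-1}$,
$$\langle r,y\rangle=\langle r,H^{-1}Z^\circ r\rangle+\langle r,GZ'r\rangle-\langle ZGr,H^{-1}Z'r\rangle.\tag{14}$$
By (13), the first term contributes at most $C\eta\|r\|^2$.

For deterministic $f$, independence gives
$$\mathbb E'\langle Z'f,G_\kappa Z'f\rangle\le g(\kappa)\sum_v\sum_{i\in I'_v}\mathbb E|Z_if_v|^2\le\kappa\eta\|f\|^2.\tag{15}$$
The second term of (14) is centered, and its square is at most $\langle r,Gr\rangle\langle Z'r,GZ'r\rangle$. By (15), its second moment is at most $\eta\|r\|^4$. Its integral over $\mathcal E$ is minus its integral over $\mathcal E^c$, and so is at most $\sqrt{\eta\delta}\,\|r\|^2$ in absolute value.

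For the third term we use, on $\mathcal E$,
$$H^{-1}\preceq(H+\kappa)^{-1}+\kappa H^{-2}\preceq G_\kappa+\kappa H^{-2}.\tag{16}$$
Together with (15) and Lemma 3, this gives $\|H^{-1/2}Z'f\|_{\mathcal E}\le C\sqrt{\kappa\eta}\,\|f\|$ for deterministic $f$.

In the frozen case, $\kappa G^2\preceq G_\kappa$ gives $\|G\iota\|_{\rm op}^2\le g(\kappa)/\kappa$. Hence (13) and (16) give $\|H^{-1/2}\iota u\|_{\mathcal E}^2\le Cg(\kappa)|u|^2$. Taking $u=Z_{i_0}\iota^TGr$ yields $\|H^{-1/2}Z^\circ Gr\|_{\mathcal E}\le C\varepsilon\kappa^{-1/2}\|r\|$.

In both cases, therefore,
$$\|H^{-1/2}ZGr\|_{\mathcal E}\le C\sqrt{\eta/\kappa}\,\|r\|,\qquad\|H^{-1/2}Z'r\|_{\mathcal E}\le C\sqrt{\kappa\eta}\,\|r\|.$$
By Cauchy–Schwarz, the third term contributes at most $C\eta\|r\|^2$. This proves (11). ∎

### 5.3 Proof of Lemma 1

When the path returns to $v$, the vector $z$ already depends on $A_v$. We measure $z$ in a norm that puts extra weight on this dependence. The weight is lowered while the path is at $v$, which compensates for the correlations created there.

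*A weighted norm.* For an unfrozen index $i$, let $P_i$ be integration over $x_i$ alone, and let $Q_i=1-P_i$. These are commuting orthogonal projections of $L^2(\mathbb P';\mathbb R^k)$. For weights $\rho_v\in[1,3]$, set
$$T=\prod_v\prod_{i\in I'_v}(P_i+\rho_vQ_i),\qquad\langle y,z\rangle_\rho=\mathbb E'\langle y,Tz\rangle.$$
The operator $T$ satisfies $T\succeq1$, fixes deterministic vectors, and commutes with deterministic matrices.

Fix $i\in I'_v$ and let $T_{-i}$ be the product with factor $i$ omitted. Its square root commutes with multiplication by $A_i$ and fixes every function of $x_i$ alone. Put
$$a_i=P_iT_{-i}^{1/2}z,\qquad d_i=Q_iT_{-i}^{1/2}z.$$
Then $\partial\langle z,z\rangle_\rho/\partial\rho_v=\sum_{i\in I'_v}\mathbb E'|d_i|^2$. Since $a_i$ does not depend on $x_i$ and $P_id_i=0$,
$$\begin{aligned}
\langle z,A_iz\rangle_\rho&=\mathbb E'\big[\langle a_i,\Sigma_ia_i\rangle+(1+\rho_v)\langle Z_ia_i,d_i\rangle+\rho_v\langle d_i,A_id_i\rangle\big],\\
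\langle z,\Sigma_iz\rangle_\rho&=\mathbb E'\big[\langle a_i,\Sigma_ia_i\rangle+\rho_v\langle d_i,\Sigma_id_i\rangle\big],\\
\langle z,Z_ir_v\rangle_\rho&=\rho_v\,\mathbb E'\langle d_i,Z_ir_v\rangle.
\end{aligned}$$
Assumption 1 gives $\mathbb E'|Z_ia_i|^2\le B\,\mathbb E'\langle a_i,\Sigma_ia_i\rangle$ and $\Sigma_i-2A_i\preceq-Z_i\preceq B$. Also,
$$-2(1+\rho_v)\langle Z_ia_i,d_i\rangle\le B^{-1}|Z_ia_i|^2+B(1+\rho_v)^2|d_i|^2.$$
Since $(1+\rho_v)^2+\rho_v\le20$, we obtain
$$-2\langle z,A_iz\rangle_\rho\le-\langle z,\Sigma_iz\rangle_\rho+20B\,\mathbb E'|d_i|^2.\tag{17}$$
Similarly, for every $l>0$,
$$2\langle z,Z_ir_v\rangle_\rho\le l^{-1}\mathbb E'|d_i|^2+9lB\langle r_v,\Sigma_ir_v\rangle.\tag{18}$$

*Choice of weights.* Let $l_v=\ell_v(t_0)$, which is deterministic because the path is fixed. Define
$$\rho_v(s)=\begin{cases}1+(1-\ell_v(s)/\ell_0)_+,&l_v=0,\\ 1+(1-\ell_v(s)/\ell_0)_++(1-\ell_v(s)/l_v)_+,&0<l_v\le\ell_0,\\ 1,&l_v>\ell_0.\end{cases}$$
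Let $\Phi(s)=\langle z(s),z(s)\rangle_{\rho(s)}$. This function is continuous and piecewise continuously differentiable. It satisfies $\Phi(0)=|z_0|^2$ and $\Phi(s)\ge\mathbb E'|z(s)|^2$. For almost every $s$, with $v=\gamma_s$,
$$\dot\Phi=\dot\rho_v\sum_{i\in I'_v}\mathbb E'|d_i|^2-2\langle z,A_vz\rangle_\rho+2\cdot1\{s<t_0\}\langle z,Z'_vr_v\rangle_\rho.$$
A frozen index at $v$ contributes $-2\langle z,A_{i_0}z\rangle_\rho\le0$. There are four cases.

1. *$s<t_0$ and $l_v\le\ell_0$.* Here $\dot\rho_v=-20B-1/l_v$. By (17), and by (18) with $l=l_v$, we get $\dot\Phi\le9\chi\kappa Bl_v|r_v|^2$.

2. *$s<t_0$ and $l_v>\ell_0$.* Here $\rho_v=1$, so each $A_i$ with $i\in I'_v$ is self-adjoint and nonnegative for $\langle\cdot,\cdot\rangle_\rho$. Completing the square gives
$$-2\langle z,A_iz\rangle_\rho+2\langle z,A_ir_v\rangle_\rho\le\tfrac12\langle r_v,\Sigma_ir_v\rangle.$$
Also $-2\langle z,\sum_{i\in I'_v}\Sigma_ir_v\rangle_\rho\le\kappa\Phi+\chi^2\kappa|r_v|^2$. Since $20Bl_v>1$, we get $\dot\Phi\le\kappa\Phi+30\chi^2\kappa Bl_v|r_v|^2$.

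3. *$s>t_0$ and $\ell_v(s)<\ell_0$.* Here $\dot\rho_v=-20B$. By (17),
$$\dot\Phi\le-\langle z,(\mathbb E'A_v)z\rangle_\rho\le-(\kappa-B1\{v=v_0\})\Phi.$$
The indicator is absent if nothing is frozen.

4. *$s>t_0$ and $\ell_v(s)>\ell_0$.* Here $\rho_v=1$ and $\dot\rho_v=0$, so $\dot\Phi\le0$.

Cases 1 and 2 and Gronwall's inequality give
$$\Phi(t_0)\le e\Big(|z_0|^2+30\chi^2\kappa B\sum_vl_v^2|r_v|^2\Big).$$
Up to time $t$, case 3 occupies a total time $\Gamma(t)-\Gamma(t_0)\ge\Gamma(t)-t_0$, of which at most $\ell_0$ is spent at $v_0$. Thus $\Phi(t)\le e^{1+1/20-\kappa\Gamma(t)}\Phi(t_0)$. The lemma follows from $e^{2.05}<8$. ∎

## 6 Examples

**Coordinate sampling.** Here $b=k/p$ and $\nu=\sigma^2k^2/p$. Take any connected unweighted graph with $pm\ge4k$, and suppose $\operatorname{tr}(\Theta^{*T}L\Theta^*)\le S$. Theorem 3 gives $\mathbb P(\mathcal E^c)\le Cke^{-cpm/k}$ and
$$\frac1m\mathbb E\big[1_{\mathcal E}\|\Delta\|^2\big]\le C\left[\frac{\sigma^2k^2}{pm}+\Big(\frac{\sigma^4k^4S}{p^2m}\Big)^{1/3}+\frac{k^2S}{p^2m}\right].$$
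For fixed $k$ and $\sigma>0$, the estimator is therefore consistent whenever $pm\to\infty$ and $S=o(p^2m)$. On the path, in the range of Theorem 3(ii), both conditions are necessary for any estimator to be uniformly consistent. This settles the path case in Tyagi's sampling model, and it removes the restriction $p\gg m^{-1/2}$.

**Tori.** Consider the unweighted $d$-dimensional torus with $\alpha\ge\kappa$. In this paragraph constants may depend on $d$. The eigenvalues are comparable to $|j|^2m^{-2/d}$, with $j$ ranging over a centered box in $\mathbb Z^d$. Put $F_d(s)=\int_0^1u^{d-1}(\alpha u^2+s)^{-1}du$. Comparing sums with integrals gives
$$g(s)-\frac1{ms}\le CF_d(s),\qquad g(s)\ge cF_d(s).$$
For $s\le\alpha$, the order of $F_d(s)$ is $(\alpha s)^{-1/2}$ if $d=1$, is $\alpha^{-1}\log(2\alpha/s)$ if $d=2$, and is $\alpha^{-1}$ if $d\ge3$. Hence
$$\varepsilon\asymp\frac B{\kappa m}+BF_d(\kappa).$$
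Moreover $\sqrt sF_d(s)\le C\sqrt\kappa F_d(\kappa)$ for $s\le\kappa$, so $\varepsilon\le c$ implies (7).

Now take coordinate sampling with $k=1$, $p\le1/2$, $\alpha\lambda_2\le\kappa$ and $\varepsilon\le c$. By (4) and (8), $\delta\le Ce^{-c/\varepsilon}$. Theorems 1 and 2 then give
$$c\,\varepsilon\le\sup_{\Theta^*,\sigma:\,R_0>0}\left|\frac{\mathbb E[1_{\mathcal E}\|\Delta\|^2]}{R_0}-1\right|\le C\varepsilon,$$
uniformly in $m$. By contrast, if $p$ and $\alpha$ are fixed and $m\to\infty$, then $\varepsilon\log N\to\infty$, so the matrix concentration condition fails.

## 7 Conclusion

We have determined the risk of the graph Laplacian regularized estimator when the loss is strongly convex only in expectation. The formula has leading constant one, its relative error has the optimal order, and it yields the minimax rate on the path under coordinate sampling. The analysis assumes independent coefficient vectors with bounded fluctuations, and we have not optimized the absolute constants or the dependence on $\chi$.

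## References

- J. Calder, D. Slepčev and M. Thorpe (2020). Rates of convergence for Laplacian semi-supervised learning with low labeling rates. arXiv:2006.02765.
- A. Caponnetto and E. De Vito (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.
- M. Donsker and S. Varadhan (1979). On the number of distinct sites visited by a random walk. *Comm. Pure Appl. Math.* 32.
- A. Green, S. Balakrishnan and R. Tibshirani (2021). Minimax optimal regression over Sobolev spaces via Laplacian regularization on neighborhood graphs. arXiv:2106.01529.
- L. Gross (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.
- Z. Hashin and S. Shtrikman (1962). A variational approach to the theory of the effective magnetic permeability of multiphase materials. *J. Appl. Phys.* 33.
- W. Hoeffding (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19.
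- D. Hsu, S. Kakade and T. Zhang (2014). Random design analysis of ridge regression. *Found. Comput. Math.* 14; arXiv:1106.2363.
- D. Huang, J. Niles-Weed, J. Tropp and R. Ward (2022). Matrix concentration for products. *Found. Comput. Math.* 22.
- A. Kirichenko and H. van Zanten (2018). Minimax lower bounds for function estimation on graphs. *Electron. J. Stat.* 12.
- J. Mourtada and L. Rosasco (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
- R. Pathak, M. Wainwright and L. Xiao (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.* 52.
- V. Sadhanala, Y.-X. Wang and R. Tibshirani (2016). Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. *NeurIPS*.
- T. Strohmer and R. Vershynin (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.* 15.
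- H. Tyagi (2025). Joint estimation of smooth graph signals from partial linear measurements. arXiv:2505.23240.
- K. Yang, X. Dong and L. Toni (2019). Error analysis on graph Laplacian regularized estimator. arXiv:1902.03720.

## Appendix A. Proof of Lemma 2

The transition matrix $p_s=e^{-s\alpha L}$ is doubly stochastic, and
$$\int_0^Tp_s(v,v)\,ds\le e\int_0^\infty e^{-s/T}p_s(v,v)\,ds\le eg(1/T).$$
The Markov property gives $\mathsf E_u\ell_v(T)^2\le2eg(1/T)\int_0^Tp_s(u,v)\,ds$. Therefore
$$\sum_v\mathsf E_u\ell_v(T)^2\le2eTg(1/T),\qquad\sum_u\mathsf E_u\ell_v(T)^2\le2eTg(1/T).\tag{19}$$
Since $\ell/(1+\ell/\ell_0)\le\min\{\ell,\ell_0\}$ and $\sum_v\ell_v(T)=T$, Cauchy–Schwarz gives
$$T^2\le\Gamma(T)\Big(T+20B\sum_v\ell_v(T)^2\Big).$$
Let $T=y^2/\kappa$ with $1\le y\le M$. By the definition of $M$ and continuity, $Bg(1/T)\le y$. Hence
$$\mathsf E_u\frac1{\kappa\Gamma(T)}\le\frac{1+40ey}{y^2}\le\frac{110}y.\tag{20}$$

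Now take $y=\min\{(\kappa t)^{1/3},M\}$. If $y<110$, the lemma is trivial. Otherwise let $j=\lfloor y/110\rfloor\ge1$, so that $jT\le t$. Let $\Gamma_1,\dots,\Gamma_j$ be the truncated ranges of the first $j$ consecutive pieces of the walk of duration $T$. Each is at most $\Gamma(t)$. Since $e^{-x}\le(j/(ex))^j$ for $x>0$,
$$e^{-\kappa\Gamma(t)}\le(j/e)^j\prod_{a=1}^j\frac1{\kappa\Gamma_a}.$$
The Markov property and (20) give $q(t)\le(110j/(ey))^j\le e^{-j}\le e^{1-y/110}$. ∎

## Appendix B. Proof of Lemma 3

*Feynman–Kac representation.* Fix the coefficient vectors and $w,r\in\mathbb R^{mk}$. Solve the equation of Lemma 1 along the random walk, with $z_0=w_{\gamma_0}$, and set
$$\psi_t(v)=\sum_u\mathsf E_u\big[z(t)1\{\gamma_t=v\}\big].$$
The process $z$ is adapted and absolutely continuous, the walk has generator $-\alpha L$, and $\sum_up_t(u,v)=1$. The product rule therefore gives
$$\dot\psi_t=-H\psi_t+1\{t<t_0\}Z'r,\qquad\psi_0=w.$$
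Using $\sum_up_t(u,v)=1$ again, Jensen's inequality gives $\|\psi_t\|^2\le\sum_u\mathsf E_u|z(t)|^2$.

With $r=0$, Lemma 1 yields
$$\mathbb E'\|e^{-tH}w\|^2\le8q(t)\|w\|^2\qquad(t\ge t_0).\tag{21}$$
With $w=0$, we have $\psi_{t_0+t}=e^{-tH}U$, where $U=\int_0^{t_0}e^{-sH}Z'r\,ds$. The quantity $\Gamma(t_0+t)$ is at least the truncated range of the piece of the walk on $[t_0,t_0+t]$. Lemma 1, the Markov property at $t_0$, and (19) give, for $t\ge0$,
$$\mathbb E'\|e^{-tH}U\|^2\le240\chi^2\kappa B\,q(t)\sum_v|r_v|^2\sum_u\mathsf E_u\ell_v(t_0)^2\le480e\,\eta\,q(t)\|r\|^2.\tag{22}$$

*The resolvent bound.* Let $J=\lceil M^3\rceil$. On $\mathcal E$ we have $\|e^{-t_0H}\|_{\rm op}\le e^{-1/J}$ and $H^{-1}Z'r=\sum_{j\ge0}e^{-jt_0H}U$. The terms with $j\ge J$ have total norm at most $(J+1)\|e^{-Jt_0H}U\|$. By (22),
$$\|H^{-1}Z'r\|_{\mathcal E}\le C\sqrt\eta\,\|r\|\Big(\sum_{j<J}\sqrt{q(jt_0)}+(J+1)\sqrt{q(Jt_0)}\Big).$$
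By Lemma 2, the bracket is at most
$$C\sum_{j\ge0}e^{-j^{1/3}/220}+C(M^3+2)e^{-M/220}\le C.$$

*The exceptional event.* Let $\Pi$ be the spectral projection of $\alpha L\otimes I_k$ onto $[0,\kappa]$. It has rank $kN$. On $\mathcal E^c$, the matrix $H$ has a unit eigenvector $f$ with eigenvalue below $\kappa/J\le\kappa/8$. Then $\langle f,\alpha Lf\rangle\le\kappa/8$, so $\|\Pi f\|^2\ge7/8$. It follows that
$$\operatorname{tr}(\Pi e^{-2Jt_0H}\Pi)\ge\tfrac78e^{-2}\qquad\text{on }\mathcal E^c.$$
By (21), the expectation of this trace is at most $8kNq(Jt_0)$. Markov's inequality and Lemma 2 give $\mathbb P'(\mathcal E^c)\le\frac{64}7e^3kNe^{-M/110}\le\delta$. ∎

## Appendix C. Proof of Corollary 1

On the range of $L$, the norm of $G_\kappa$ is $(\kappa+\alpha\lambda_2)^{-1}$. Also $G\Sigma G\preceq G\preceq G_\kappa$. The first claim follows from (3) and (12).

With complete data, $H=G^{-1}$ and $\Delta=\Delta_0$. The matrices $L$ and $\Sigma$ commute, so $\|GL\Theta^*\|\le\|L\Theta^*\|/(\kappa+\alpha\lambda_2)$. The vector $G\zeta$ is centered Gaussian, and its covariance has eigenvalues
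$$\frac{\sigma^2}{2n}\frac{s_l}{(s_l+\alpha\lambda_i)^2}\le\frac{\sigma^2}{2n\kappa}.$$
By Gaussian concentration, a centered Gaussian vector with covariance $V$ has norm at most $\sqrt{\operatorname{tr}V}+\sqrt{2t\|V\|_{\rm op}}$ with probability at least $1-e^{-t}$. This gives the second claim. ∎

## Appendix D. Proof of Theorem 2

We use a trial vector that is linear in the disorder, in the spirit of Hashin and Shtrikman (1962). Here $A_v/B$ is Bernoulli$(p)$ and $\kappa=pB$. Thus
$$V:=\mathbb EZ_v^2=\kappa B(1-p),\qquad\mathbb EZ_v^3=VB(1-2p)\le VB(1-p).$$
Put $\varepsilon_v=(1-p)BG_{vv}\ge\varepsilon_-$, so that $VG_{vv}=\kappa\varepsilon_v$. Define
$$\mu=\Big(\alpha\lambda_2+\frac\kappa{1+\varepsilon_-}\Big)^{-1},\quad f=\mu\varphi_2,\quad c_v=\frac{f_v}{1+\varepsilon_v},\quad\Psi=f-\sum_vc_vZ_vGe_v.$$
Since $H=G^{-1}+Z$ and the $Z_v$ are independent and centered,
$$\begin{aligned}\mathbb E\langle\Psi,H\Psi\rangle&=\langle f,G^{-1}f\rangle+\sum_v\big[(c_v^2-2c_vf_v)VG_{vv}+c_v^2G_{vv}^2\,\mathbb EZ_v^3\big]\\&\le\mu^2(\alpha\lambda_2+\kappa)-\kappa\sum_vf_v^2\frac{\varepsilon_v}{1+\varepsilon_v}\le\mu.\end{aligned}$$
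The variable $\langle\varphi_2,\Psi\rangle$ has mean $\mu$. Since $\langle\varphi_2,Ge_v\rangle^2\le G_{vv}/\kappa$, its variance is at most $\sum_vc_v^2\varepsilon_v\le\mu^2/4$.

On $\mathcal F$ we have $\langle\varphi_2,H^{-1}\varphi_2\rangle\ge2\langle\varphi_2,\Psi\rangle-\langle\Psi,H\Psi\rangle$. Using $H\succeq0$, and Cauchy–Schwarz on $\mathcal F^c$, we get
$$\mathbb E\big[1_{\mathcal F}\langle\varphi_2,H^{-1}\varphi_2\rangle\big]\ge2\mu-2\mu\sqrt{5\delta'/4}-\mu=\mu\big(1-\sqrt{5\delta'}\big).$$
Finally, $\|\Delta\|\ge\alpha\lambda_2\langle\varphi_2,H^{-1}\varphi_2\rangle$ and $\sqrt{R_0}=\alpha\lambda_2/(\alpha\lambda_2+\kappa)$. The condition $\alpha\lambda_2\le\kappa$ gives $\mu(\alpha\lambda_2+\kappa)\ge1+\varepsilon_-/(2+\varepsilon_-)$. Jensen's inequality completes the proof. ∎

## Appendix E. Proof of (9) and Theorem 3

*Proof of (9).* By the spectral theorem,
$$[(\alpha L+s)^{-1}]_{vv}-\frac1{ms}=\max_{0\ne f\perp\varphi_1}\frac{f_v^2}{\langle f,(\alpha L+s)f\rangle}.$$
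We may assume $f_v>0$. Join $v$ by a simple path to a vertex where $f\le0$. Telescoping $(f_+)^2$ along this path and applying Cauchy–Schwarz gives
$$f_v^2\le2\|f\|\langle f,Lf\rangle^{1/2}\le\frac{\langle f,(\alpha L+s)f\rangle}{\sqrt{\alpha s}}.$$

*Part (i).* By (9), $\eta\le b/m+b/h\le1/2$, and (7) holds. Hence so does (8). By (5), $\mathbb E[1_{\mathcal E}\|\Delta\|^2]\le CR_0$.

For $0<\beta\le2$ we have $(\alpha\lambda/(\alpha\lambda+\kappa))^2\le(h^2\lambda)^\beta$. Also $\operatorname{tr}(G\Sigma G)\le kmg(\kappa)$. With (12) and (9), these give
$$R_0\le\chi^2Sh^{2\beta}+\nu(1+m/h).$$
The stated choice of $h$ makes this at most $C\chi^2R_*$.

*Part (ii).* It suffices to prove the bound with $R_*$ replaced by the largest of its three terms.

We begin with $Sb^{2\beta}$, where $b=k/p\ge2$. Let $a=\lfloor b\rfloor$. Set $f_v=\sin^2(\pi(v-1)/(a+1))$ for $1\le v\le a+2$, and $f_v=0$ otherwise. Then $f$ has $a$ nonzero entries and $\|f\|^2\ge ca$. Its second differences are $O(a^{-2})$, so $\|Lf\|\le Cb^{-2}\|f\|$. By Jensen's inequality,
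$$\langle f,L^\beta f\rangle\le\|f\|^{2-\beta}\|Lf\|^\beta\le Cb^{-2\beta}\|f\|^2.$$
Hence $\mathcal C$ contains two matrices $\Theta_\pm=\pm t\,fe_1^T$ with $\|\Theta_\pm\|^2\ge cSb^{2\beta}$. With probability $(1-1/b)^a\ge1/4$, none of their nonzero entries is sampled. On that event the data have the same law under both matrices. So under one of them, the error is at least $\|\Theta_+\|$ with probability at least $1/8$.

For the other two terms, fix $1\le j\le m$. Let $D=jk$ and $\varrho^2=\min\{j\nu/16,\ S/\lambda_j^\beta\}$, with $S/0=\infty$. The class $\mathcal C$ contains the ball of radius $\varrho$ in the $D$-dimensional space $\operatorname{span}(\varphi_1,\dots,\varphi_j)\otimes\mathbb R^k$. For two points of this ball, the Kullback–Leibler divergence between the data laws is
$$\frac{k\|\Theta-\Theta'\|^2}{2\nu}\le\frac D8.$$
By a volume comparison, the ball contains $2^D$ points at mutual distance at least $\varrho/2$. For $D\ge2$, Fano's inequality bounds the testing error below by
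$$1-\frac{D/8+\log2}{D\log2}>\frac18.$$
For $D=1$, Pinsker's inequality applied to the two endpoints gives a testing error of at least $3/8$. In both cases, some $\Theta^*\in\mathcal C$ has $\mathbb P(\|\tilde\Theta-\Theta^*\|\ge\varrho/4)\ge1/8$.

The choice $j=1$ gives the term $\nu$. Let $h_*=(\nu m/S)^{1/(2\beta+1)}$, so that the middle term of $R_*$ equals $\nu m/h_*=Sh_*^{2\beta}$. If $h_*\ge m$ or $h_*\le1$, this is at most one of the other two terms. Otherwise take $j=\lceil m/h_*\rceil$. On the path,
$$\lambda_j=4\sin^2\frac{\pi(j-1)}{2m}\le\frac{\pi^2}{h_*^2},$$
so $\varrho^2\ge c\,\nu m/h_*$. ∎
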